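# Complexity based pruning of classification trees with subtree raising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complexity penalized pruning can succeed only if the initial tree contains a small accurate subtree. Nobel (2002) established the existence of such subtrees when the initial trees are balanced and their cells shrink quickly. We ask which of these conditions remain necessary when the pruning procedure may also raise a branch into the place of its parent. For axis-parallel trees and covariates with a density, none of them does. Every tree, whatever its size and shape, can be reduced to $K$ nodes at a cost of at most $\epsilon$ in risk, where $K$ depends only on $\epsilon$ and the distribution. Under Hölder smoothness of order $s<1$ in dimension $d$ one may take $K=O(\epsilon^{-d/s})$, and this order is optimal. Consequently, square root penalized pruning with raising comes within $O((\log n/n)^{s/(2s+d)})$ of the best subtree of any size, for every initial tree. The proof rests on a random pruning that preserves the expected volume of every cell. For oblique trees it is shown that raising removes the need for balance, but that the rate at which cells must shrink cannot be relaxed.

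**Key words and phrases:** Classification trees, pruning, subtree raising, complexity regularization, Bayes risk consistency.

## 1 Introduction

Consider a random pair $(X,Y)\in\mathbb R^d\times\{0,1\}$. Write $\mu$ for the distribution of $X$, and let $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. The risk of a rule $\phi:\mathbb R^d\to\{0,1\}$ is

$$R(\phi)=\mathbb P\{\phi(X)\ne Y\}=\mathbb P\{Y=1\}-\int\phi\,(2\eta-1)\,d\mu, \tag{1}$$

and its least possible value is the Bayes risk $R^*$. Rules $\hat\phi_n$ constructed from a sample $D_n$ of $n$ independent copies of $(X,Y)$ are called consistent if $\mathrm E\,R(\hat\phi_n)\to R^*$.

Tree methods such as CART [3] and C4.5 [12] grow a large initial tree $T_n$ and then prune it. The ideal outcome of pruning is the relabeled subtree $T_n^*$ of least risk. Nobel [10] analyzed a scheme in which each subtree pays a penalty proportional to the square root of its size. He showed that the selected tree performs almost as well as the best subtree with $k$ nodes, provided that $k$ is small compared with $n/\log n$. Such a bound need not say anything about $T_n^*$, because a large accurate tree may have no small accurate subtree. To obtain consistency, Nobel imposed conditions on the balance of $T_n$, on its size, and on the diameters of its cells.

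The obstacle is that ordinary pruning cannot retain a test without retaining every test above it. C4.5 has a second operation, *subtree raising*, that deletes a test and promotes one of the two branches below it. This suggests the following question. If raising is allowed, how much must be assumed about a tree in order that it can be made small without loss of accuracy?

It is shown here that for axis-parallel trees nothing need be assumed about the tree. Under a mild condition on $\mu$, a number of nodes depending only on the distribution and the tolerance always suffices. For Hölder smooth distributions this number has the same order as the size of a regular histogram approximating the Bayes rule to the same tolerance. This is so even though the given tree may be far from the Bayes rule, and its tests may be neither moved nor reordered. It follows that Nobel's scheme, with raising allowed and its penalty unchanged, competes with $T_n^*$ itself.

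### 1.1 Outline

Trees and the raising operation are defined in Section 2. Section 3 reviews earlier work and states the two main results, on the existence of small accurate trees (Theorem 1) and on the risk of the pruning scheme (Theorem 2). Section 4 treats consistency, rates of convergence and oblique splits, and gives examples showing that the assumptions cannot be dropped. The principal proofs are in Section 5.

## 2 Preliminaries

### 2.1 Classification Trees

A classification tree $T$ is a finite rooted tree in which each internal node has two children and carries a *test*, and each leaf carries a label in $\{0,1\}$. A test is a closed halfspace of $\mathbb R^d$. A point $x$ descends from the root, moving left when it lies in the current halfspace and right otherwise, and $T(x)$ is the label of the leaf that it reaches.

The cell $U_t$ of a node $t$ consists of the points that visit $t$, and $T[x]$ is the leaf cell containing $x$. The *branch* at $t$ consists of $t$ and its descendants. We write $|T|$ for the number of nodes and $\|T\|$ for the number of leaves, so that $|T|=2\|T\|-1$.

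A node with a test of the form $\{x:x_i\le c\}$ is an *$i$-node*. A tree is *axis-parallel* if all its tests have this form. When arbitrary halfspaces are allowed we speak of *oblique* trees. Diameters and Lipschitz constants refer to the maximum norm, cubes are closed and axis-parallel, and $Q=[0,1]^d$.

As in [10], $S$ is a *weak subtree* of $T$, written $S\preceq T$, if it is obtained by collapsing some branches of $T$ into leaves and then labeling all the leaves in any way.

### 2.2 Raising and Minors

To *raise* a child of $t$ is to replace the branch at $t$ by the branch at that child. The test at $t$ and the branch at the other child are discarded.

Given a nonempty set $A$ of leaves, let $T\langle A\rangle$ be the tree formed by deleting every branch that contains no member of $A$, and bypassing every node that is left with one child. The trees $T\langle A\rangle$ are exactly those that can be reached from $T$ by repeated raising.

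**Definition:** A tree $S$ is a *minor* of $T$, written $S\sqsubseteq T$, if it is obtained from some $T\langle A\rangle$ by labeling the leaves in any way. Let
$$R^\circ(T)=\min_{S\sqsubseteq T}R(S).$$

**Proposition 1** *The cell of a leaf $t\in A$ in $T\langle A\rangle$ contains $U_t$. Every minor of a minor of $T$ is a minor of $T$, and so is every weak subtree of $T$. In particular $R^\circ(T)\le\min_{S\preceq T}R(S)\le R(T)$.*

**Proof:** The tests above $t$ in $T\langle A\rangle$ are among those above $t$ in $T$, which gives the first claim. If $A'\subseteq A$ then $(T\langle A\rangle)\langle A'\rangle=T\langle A'\rangle$. To obtain a weak subtree $S$, let $A$ contain one leaf from the branch of $T$ at each leaf of $S$. ∎

## 3 Complexity Penalized Pruning with Raising

Let $\hat R_n(S)$ be the fraction of $D_n$ misclassified by $S$, and for real $k\ge1$ let

$$\Delta(k,n)=\sqrt{32\,\frac{kd\log n+k\log 2+2\log k}{n}}.$$

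When the same data are used for growing and pruning, the scheme of [10] minimizes $\hat R_n(S)+\Delta(|S|,n)$ over $S\preceq T_n$. The following is Proposition 2 of that paper.

**Theorem A** *The subtrees selected by this scheme are consistent if, with probability one:*

*a. for some $\alpha>0$ and all $n$, the branch at every non-root node of $T_n$ has at least $\alpha$ times as many nodes as the branch at its parent;*

*b. $|T_n|=O(n)$ and $|T_n|/\log n\to\infty$;*

*c. for each bounded set $V$, the largest diameter of a leaf cell meeting $V$ is $o(1/\log n)$.*

Scott [14] later showed that subtrees minimizing a square root penalty can be computed efficiently. Kearns and Mansour [7] and Gey [4] give risk bounds for other pruning rules. Like those of [10], their bounds have a remainder that grows with the complexity of the subtree used for comparison. Rates of convergence are known when one searches over all dyadic trees (Scott and Nowak [15], Blanchard *et al.* [2]) or over axis-parallel trees with freely chosen splits (Xu, Ghosh and Tan [16]). In those settings small approximating trees can be built directly, whereas a pruning procedure must work with the tests that it is given.

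Previous studies of raising have been mainly algorithmic. Ruggieri [13] found in experiments that it gives smaller trees without loss of accuracy. Harviainen, Sommer, Sorge and Szeider [5] proved that optimal raising is NP-complete in general, but is solvable in polynomial time for fixed $d$. The closest structural result known to us is the pruning lemma of Blanc, Lange, Qiao and Tan [1] for the uniform distribution on the Boolean cube. They use raising to remove tests of influence below $\tau$, at a cost of $\tau$ times the average depth of the tree. By contrast, the costs in the bounds below do not depend on the tree.

We keep the penalty of [10] and extend the search to minors. Define

$$\hat T_n=\mathop{\arg\min}_{S\sqsubseteq T_n}\ \big[\hat R_n(S)+\Delta(|S|,n)\big], \tag{2}$$

with ties broken by any fixed rule. The initial tree $T_n$ may have any size and may depend on $D_n$ in any way. Two assumptions on the distribution are considered.

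**Condition (AC).** The measure $\mu$ is absolutely continuous with respect to the product of its $d$ marginals.

This holds whenever $X$ has a Lebesgue density, is discrete, or has independent coordinates. It places no restriction on $\eta$.

A *modulus* is a bounded, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. For $m>0$ put

$$\bar\omega(m)=\frac1m\int_0^m\omega(1/y)\,dy\ \ge\ \omega(1/m).$$

If $\omega(r)=L\min(r,1)^s$ with $0<s<1$, then $\bar\omega(m)\le Lm^{-s}/(1-s)$.

**Condition (M).** The measure $\mu$ is supported on $Q$ and has a Lebesgue density $p$. For some moduli $\omega_1,\dots,\omega_d$, the function $f=(2\eta-1)p$ satisfies

$$|f(x)-f(y)|\le\sum_{i=1}^d\omega_i(|x_i-y_i|),\qquad x,y\in Q. \tag{3}$$

**Theorem 1**

*(A) Assume (AC). For each $\epsilon>0$ there is a constant $K$, depending only on $\epsilon$ and the distribution of $(X,Y)$, such that every axis-parallel tree $T$ has a minor $S$ with $|S|\le K$ and $R(S)\le R^\circ(T)+\epsilon$.*

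*(B) Assume (M). For all $m_1,\dots,m_d>0$, every axis-parallel tree $T$ has a minor $S$ with*

$$\|S\|\le2\prod_{i=1}^d(1+m_i)\qquad\textit{and}\qquad R(S)\le R^\circ(T)+28\sum_{i=1}^d\bar\omega_i(m_i).$$

**Theorem 2** *Let $T_1,T_2,\dots$ be arbitrary random axis-parallel trees, and define $\hat T_n$ by (2).*

*(A) Under (AC), $R(\hat T_n)-R^\circ(T_n)\to0$ with probability one.*

*(B) Under (M), for every $n\ge4$,*

$$\mathrm E\big[R(\hat T_n)-R^\circ(T_n)\big]\le\inf_{m_1,\dots,m_d>0}\Big\{28\sum_i\bar\omega_i(m_i)+2\Delta\Big(4\prod_i(1+m_i),\,n\Big)\Big\}+\frac{17}{\sqrt n}.$$

Since $R^\circ(T_n)\le R(T_n^*)$, Theorem 2 compares $\hat T_n$ with the ideal subtree, with leading constant one and with no charge for the size of that subtree. The terms in braces play the roles of the approximation and estimation errors of a histogram having about $m_i$ divisions on the $i$th axis.

Theorem 1 does not assert that $S$ is close to $T$ as a function. The labels of $T$ may oscillate on arbitrarily fine scales, and then no small tree is close to it. The proof instead chooses a random set of leaves and lets their cells expand to fill the cube. The choice is arranged so that every cell keeps its volume in expectation, and so that most of the volume moves only a short distance.

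Sparsification by unbiased sampling is familiar from Maurey's empirical method (see [11]). The difficulty here is that the weight of a sampled leaf cannot be assigned freely. It is the volume of a cell, which is determined by the other sampled leaves and by the order of the tests in $T$.

## 4 Bayes Risk Consistency and Rates of Convergence

We use a standard approximation argument; compare [9] and Lemma 1 of [10].

**Lemma 1** *Let $\eta'$ be Lipschitz with constant $\Lambda$, let $V$ be a cube, and let $\epsilon>0$. The leaves of any tree $T$ can be relabeled so that*

$$R(T)-R^*\le2\int|\eta-\eta'|\,d\mu+2\Lambda\epsilon+\mu(V^c)+\mu\{x\in V:\mathrm{diam}(T[x]\cap V)>\epsilon\}.$$

**Proof:** For each leaf $t$ whose cell meets $V$, choose $x_t\in U_t\cap V$ and use the label $I\{\eta'(x_t)>1/2\}$. If this label differs from the Bayes rule at $x\in U_t$, then $|2\eta(x)-1|\le2|\eta(x)-\eta'(x_t)|$. The excess risk is the integral of $|2\eta-1|\le1$ over the set where the two rules differ. ∎

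As Lipschitz functions are dense in $L^1(\mu)$, the first three terms can be made arbitrarily small by choosing $\eta'$, then $V$ and $\epsilon$.

**Corollary 1** *Assume (AC), and let the trees $T_n$ be axis-parallel. Then the trees $\hat T_n$ are consistent if and only if $\mathrm E\,R^\circ(T_n)\to R^*$. In particular they are consistent if some relabelings of the trees $T_n$ are consistent. This is the case if, for every cube $V$ and every $\epsilon>0$,*
$$\mathrm E\,\mu\{x\in V:\mathrm{diam}(T_n[x]\cap V)>\epsilon\}\to0.$$

**Proof:** The equivalence follows from Theorem 2(A) and bounded convergence. The remaining claims follow from Proposition 1 and Lemma 1. ∎

Thus conditions (a) and (b) of Theorem A disappear, and (c) is replaced by shrinking in probability, at any rate.

**Corollary 2** *Let the trees $T_n$ be axis-parallel. Assume (M) with $\omega_i(r)=L\min(r,1)^{s_i}$, $0<s_i<1$, for $i$ in a nonempty set $\mathcal I$, and with $\omega_i=0$ for $i\notin\mathcal I$. Put $\beta=\sum_{i\in\mathcal I}1/s_i$. Then for $n\ge4$,*

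$$\mathrm E\,R(\hat T_n)\le\mathrm E\,R^\circ(T_n)+C\Big(\frac{\log n}{n}\Big)^{1/(2+\beta)},$$

*where $C$ depends only on $d$, $L$ and the $s_i$.*

**Proof:** For $0<\epsilon\le1$ take $m_i=\epsilon^{-1/s_i}$ if $i\in\mathcal I$, and $m_i=1/d$ otherwise. Then $\sum_i\bar\omega_i(m_i)=O(\epsilon)$ and $\prod_i(1+m_i)=O(\epsilon^{-\beta})$. Apply Theorem 2(B) with $\epsilon=(\log n/n)^{1/(2+\beta)}$. ∎

The scheme requires no knowledge of $\mathcal I$, $L$ or the $s_i$. If all $d$ exponents equal $s$, the rate is $(\log n/n)^{s/(2s+d)}$. No procedure can improve on this by more than a logarithmic factor. Indeed, the minimax excess risk for such classes has order $n^{-s/(2s+d)}$ (Yang [17]), while a regular grid $T_n$ with about $n$ cells has $R^\circ(T_n)-R^*=O(n^{-s/d})$.

**Remark:** For $s=1$ one has $\bar\omega(m)=L(1+\log m)/m$ when $m\ge1$, so Theorem 1(B) contains a logarithm. We do not know whether it is needed. Note also that the results concern pruning alone: whether a particular growing algorithm makes $R^\circ(T_n)$ converge to $R^*$ is a separate question.

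### 4.1 Oblique Trees

Theorem 1 fails for oblique trees, as Example 4 below shows. Raising nevertheless removes the balance condition from Theorem A, for every distribution. Let $\delta_n(V)=\max_{x\in V}\mathrm{diam}(T_n[x]\cap V)$.

**Proposition 2** *Let $T_1,T_2,\dots$ be random oblique trees, and let $V_1,V_2,\dots$ be cubes with $\mu(V_j)\to1$. Suppose that with probability one, for each $j$,*

$$\delta_n(V_j)\to0\qquad\textit{and}\qquad\delta_n(V_j)\,\frac{|T_n|\log n}{n}\to0. \tag{4}$$

*Then $R(\hat T_n)\to R^*$ with probability one.*

Conditions (b) and (c) of Theorem A imply (4). The proof is given in Section 5.4.

### 4.2 Sharpness and Necessity of the Assumptions

In the setting of Corollary 2, Theorem 1(B) achieves tolerance $\epsilon$ with $O(\epsilon^{-\beta})$ leaves. The first example shows that this order is optimal.

**Example 1.** Let $X$ be uniform on $Q$, let $0<\epsilon\le1$, and put $q_i=\lceil\epsilon^{-1/s_i}\rceil$. Define
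$$2\eta(x)-1=f(x)=c\,\epsilon\prod_{i\in\mathcal I}\sin(\pi q_ix_i),\qquad c=\min\{1,L/(4\pi)\}.$$
The assumptions of Corollary 2 hold. A tree $T$ forming the grid with $q_i$ equal divisions on each axis $i\in\mathcal I$ has $R^\circ(T)=R^*$. Every box $B\subseteq Q$ satisfies $|\int_Bf|\le(\prod q_i)^{-1}\int_Q|f|$. Hence any axis-parallel tree $S$ with $\|S\|\le\epsilon^{-\beta}/2$ has

$$R(S)-R^*=\frac12\int_Q|f|-\frac12\int_Q(2S-1)f\ \ge\ \frac14\int_Q|f|=\frac c4\Big(\frac2\pi\Big)^{|\mathcal I|}\epsilon.$$

The remaining examples use a simple observation. Comparison with a one-node tree shows that, for large $n$, both (2) and the scheme of [10] select a tree whose penalty is at most 2. Such a tree has at most $n/\log n$ nodes.

**Example 2 (raising is needed).** Let $X$ be uniform on $[0,1]$ and $\eta(x)=x$. Let $T$ be the chain with successive tests $x\le1/N,\ x\le2/N,\dots,\ x\le(N-1)/N$, in which every left child is a leaf. A weak subtree with at most $N/4$ leaves is constant on $(1/4,1]$, and so has excess risk at least $1/16$. With $N=\lfloor n/2\rfloor$ the scheme of [10] is inconsistent, although the initial cells divide $[0,1]$ into intervals of length $1/N$.

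**Example 3 (condition (AC) cannot be dropped).** Let the two classes be equally likely. Given $Y=0$ let $X$ be uniform on the unit square, and given $Y=1$ let it be uniform on the segment $x_2=(1+x_1)/3$, $0\le x_1\le1$. Let $T$ first cut the square into $N$ equal vertical strips. Within strip $j$, let it cut out the band $1+(j-1)/N<3x_2\le1+j/N$. Label these $N$ pieces one and all the others zero. Then $R(T)=1/(6N)$.

A minor with $k$ leaves forms at most $k$ vertical strips, and in each of them all the horizontal tests come from a single $j$. Consider such a strip, of width $w$. The label is constant above band $j$ and constant below it, and each of these parts has area at least $w/3$. If either part is labeled one, the strip contributes at least $w/6$ to the risk. Otherwise it contributes at least $(w-1/N)/2$. The minor therefore has risk at least $1/6-k/(2N)$.

**Example 4 (oblique trees).** Let $X$ be uniform on the unit square and $Y=I\{1/3<X_1\le2/3\}$. Fix $0<\theta\le\delta$, where $1/(3\delta)$ is an integer. Grow $T$ in three stages, with $j$ ranging over the integers.

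1. Cut the square into $O(1/\theta)$ strips along the lines $x_2+\theta x_1=j\theta/9$.
2. Cut each strip along the lines $x_2-\theta x_1=j\theta/9$ that cross it within the square. There are at most 20 of these, and each resulting piece has width at most $1/9$ and height at most $\theta/9$.
3. Cut each piece along the vertical lines $x_1=j\delta$ that cross it.

Then $|T|\le C_0/(\theta\delta)$ for an absolute constant $C_0$. Within the square all cells have diameter at most $\delta$, and suitable labels give $R(T)=0$.

Let $S\sqsubseteq T$ have at most $1/(2\theta)$ leaves. A slanted line meets the segment $[0,1]\times\{y\}$ for a set of heights $y$ of measure at most $\theta$. Thus at least half of these segments miss all the slanted lines of $S$. On such a segment the label can change only at vertical lines coming from one piece, and hence only within an interval of length $1/9$. That interval is at distance at least $1/9$ from one of the points $1/3$ and $2/3$, so $S$ errs on a part of the segment of length at least $1/9$. Therefore $R(S)\ge1/18$.

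Letting $\theta\to0$ shows that Theorem 1(A) does not extend to oblique trees. Now choose $\delta_n=O(1/\log n)$ with $\delta_n\ge2C_0/\log n$, and put $\theta_n=C_0/(n\delta_n)$. Then $|T_n|\le n$ and $1/(2\theta_n)\ge n/\log n$, so the trees $\hat T_n$ are inconsistent. Thus it is not enough that the second sequence in (4) be bounded.

## 5 Derivations

### 5.1 A Volume Preserving Random Minor

In this subsection and the next all cells are intersected with $Q$. Call an axis-parallel tree *proper* if every cell has positive volume. Given a set $A$ of leaves and $t\in A$, let $B_t\supseteq U_t$ be the cell of $t$ in $T\langle A\rangle$. Let $e_i(t)\ge0$ be the difference between the lengths of the $i$th sides of $B_t$ and $U_t$. For leaves $t\notin A$ put $B_t=\emptyset$.

**Lemma 2** *Let $T$ be proper and let $m_1,\dots,m_d>0$. There is a random nonempty set $A$ of leaves, whose distribution depends only on the $m_i$ and the tests of $T$, such that*

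*(i) $\mathrm E\,\mathrm{vol}(B_t)=\mathrm{vol}(U_t)$ for every leaf $t$;*

*(ii) $\mathrm E|A|\le\prod_i(1+m_i)$;*

*(iii) $\mathrm E\sum_{t\in A}\mathrm{vol}(B_t)\,\omega(e_i(t))\le14\,\bar\omega(m_i)$ for every $i$ and every modulus $\omega$.*

**Proof:** Suppose first that $d=1$. Write $m=m_1$ and $g=1/m$, and let $u_t$ be the length of $U_t$. Each internal node $t$ has a *short* child $t'$ of length $a_t$ and a *long* child $t''$ of length $b_t\ge a_t$. In case of a tie call the left child long. Note that $b_t$ decreases along every descending path.

Each internal node will either be *kept* or will raise one of its children. A node $t$ *survives* if each of its proper ancestors is either kept or raises the child leading to $t$. Let $A$ be the set of surviving leaves. The branch at any surviving node contains a surviving leaf, so the internal nodes of $T\langle A\rangle$ are exactly the surviving kept nodes.

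For a surviving node $t$, the tests of its kept proper ancestors define an interval containing $U_t$. This interval extends beyond $U_t$ on the left and right by *gaps* $G_t^-,G_t^+\ge0$, and it has length $v_t=u_t+G_t^-+G_t^+$. Put $v_t=0$ if $t$ does not survive. For every internal node,

$$v_t=v_{t'}+v_{t''}. \tag{5}$$

Let $W$ be uniform on $(0,1)$ and put $H=2g(1-W)/W$. Then

$$\mathbb P\{H<x\}=\frac{x}{x+2g},\qquad x>0. \tag{6}$$

Call an internal node $t$ *active* if $b_t>H$ and *passive* otherwise. All ancestors of an active node are active. Decisions are made as follows, using coins that are independent of $H$ and of each other.

- An active node $t$ is kept with probability $a_t/(a_t+g)$. Otherwise it raises its long child.
- A passive node is never kept. It raises its child $c$ with a nonrandom probability $\rho_c$, specified in Step 2.

*Step 1: The gaps.* We claim that, on the event that all proper ancestors of $t$ are active,

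$$\mathrm E[\,G_t^\pm\mid H,\ t\text{ survives}\,]\le g. \tag{7}$$

Both gaps vanish at the root. Suppose that (7) holds at an active node $t$, and let $G$ be its gap on the side of the short child. The short child survives exactly when $t$ survives and is kept. Its gaps are then $G$ and $0$, and the coin at $t$ is independent of $G$.

The long child survives exactly when $t$ does, and inherits the other gap unchanged. Its gap on the side of the short child is $0$ if $t$ is kept, and is $G+a_t$ if not. The conditional mean of this gap is at most $\frac{g}{a_t+g}(g+a_t)=g$. This proves (7) by induction.

*Step 2: Preservation of length.* For a child $c$ of $t$ define the deficit

$$z_c=u_c-\mathrm E\big[v_c\,I\{t\text{ active}\}\big].$$

This number does not involve the probabilities $\rho$, since an active node has no passive ancestor. By (6) and (7),

$$\mathrm E[v_{t''}I\{t\text{ active}\}]\le\frac{b_t}{b_t+2g}(b_t+2g)=b_t,\qquad
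\mathrm E[v_{t'}I\{t\text{ active}\}]\le\frac{a_t}{a_t+g}(a_t+g)=a_t.$$

Thus both deficits are nonnegative. Set $\rho_c=z_c/(z_{t'}+z_{t''})$, with $\rho_c=1/2$ if the denominator vanishes.

We show by induction that $\mathrm E\,v_t=u_t$ at every node. This is clear at the root. If it holds at $t$, then (5) gives

$$\mathrm E[v_tI\{t\text{ passive}\}]=u_t-\mathrm E[(v_{t'}+v_{t''})I\{t\text{ active}\}]=z_{t'}+z_{t''}.$$

A passive node passes its entire interval to the child that it raises. Hence
$$\mathrm E\,v_c=(u_c-z_c)+\rho_c(z_{t'}+z_{t''})=u_c,$$
which proves (i).

*Step 3: The number of leaves.* Put $w_t=(1+mu_t)\,\mathbb P\{t\text{ survives}\}$. Then

$$w_{t'}+w_{t''}\le w_t. \tag{8}$$

To see this, condition on $H$ and on the survival of $t$. If $t$ is passive then exactly one child survives, and its length is less than $u_t$. If $t$ is active then the children contribute
$$(1+mb_t)+\frac{a_t}{a_t+g}(1+ma_t)=1+mb_t+ma_t=1+mu_t.$$
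Applying (8) repeatedly from the root gives $\mathrm E|A|\le1+m$, which is (ii).

*Step 4: The displacement.* Concavity implies that $\omega$ is subadditive and that $\omega(r)/r$ is nonincreasing. Put $\psi(r)=r\omega(r)$. For $x,y\ge0$,

$$\psi(x+y)\le2\psi(x)+2\psi(y),\qquad\psi(x+y)-\psi(x)\le2y\,\omega(x+y). \tag{9}$$

The first inequality follows from subadditivity and $(x-y)(\omega(x)-\omega(y))\ge0$. The second follows from $(x+y)\,\omega(x)\ge x\,\omega(x+y)$.

Let $\mathcal F$ consist of the nodes that are leaves or are passive, and all of whose proper ancestors are active. This set is determined by $H$, and its cells partition $[0,1]$. Let $\mathcal F_0$ be the set of its surviving members, so that $\sum_{t\in\mathcal F_0}v_t=1$. Write $G_t=G_t^-+G_t^+$.

The branch at each $t\in\mathcal F_0$ contains exactly one surviving leaf $l$, and $v_l=v_t$. If $t$ is passive then $u_t\le2b_t\le2H$, and otherwise $l=t$. In both cases $v_l-u_l\le2H+G_t$. Consequently

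$$\sum_{l\in A}v_l\,\omega(v_l-u_l)\ \le\ \omega(2H)+\sum_{t\in\mathcal F_0}u_t\,\omega(G_t)+\sum_{t\in\mathcal F_0}\psi(G_t). \tag{10}$$

As $2H\le4g/W$, the first term has expectation at most $4\,\mathrm E\,\omega(g/W)=4\bar\omega(m)$. By (7) and Jensen's inequality, the second has expectation at most $\omega(2g)\le2\bar\omega(m)$.

By (9) the third term is at most $2\Psi$, where $\Psi=\sum_{t\in\mathcal F_0}[\psi(G_t^-)+\psi(G_t^+)]$. We follow this sum down from the root, where it is zero. Keeping a surviving active node leaves the sum unchanged, because each child inherits one gap and the two new gaps vanish. Raising its long child replaces one gap $G$ by $G+a_t$. Given $H$ and the survival of the active node $t$, the expected increase is therefore at most

$$\frac{g}{a_t+g}\cdot2a_t\,\omega(g+a_t)=2g\,\omega(g+a_t)\cdot\frac{a_t}{a_t+g},$$

by (9), (7) and Jensen's inequality. The last factor is the probability that $t$ is kept. Thus, with $\mathcal K$ the set of surviving kept nodes,

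$$\mathrm E\,\Psi\le2g\ \mathrm E\sum_{t\in\mathcal K}[\omega(g)+\omega(a_t)]. \tag{11}$$

Step 3 shows that $\mathrm E|\mathcal K|=\mathrm E|A|-1\le m$.

Suppose that $j$ internal nodes have $a_t\ge a$. The split point of each is at distance at least $a$ from the ends of its cell. Of any two of these nodes, one has a cell whose interior does not contain the split point of the other. The $j$ split points are therefore at least $a$ apart and lie in $[a,1-a]$, so that $a\le1/j$. It follows that the $j$th largest of the numbers $a_t$ is at most $1/j$, and

$$\sum_{t\in\mathcal K}\omega(a_t)\le\sum_{j=1}^{|\mathcal K|}\omega(1/j)\le\int_0^{|\mathcal K|}\omega(1/y)\,dy.$$

The integral is a concave nondecreasing function of its upper limit, so its expectation is at most $m\bar\omega(m)$. Now (11) gives $\mathrm E\,\Psi\le4\bar\omega(m)$. The expectation of (10) is thus at most $(4+2+8)\bar\omega(m)$, which is (iii).

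*Step 5: General $d$.* The probabilities used above at a node $t$ depend only on its split point and on the nested intervals along the path to $t$. They do not depend on the rest of the tree. We may therefore apply the one-dimensional rule at every $i$-node of a $d$-dimensional tree, using $g=1/m_i$, a threshold $H_i$, and the nested intervals generated by the $i$-nodes above it. The thresholds $H_1,\dots,H_d$ and all the coins are taken to be independent. Define survival and $A$ as before.

For a node $t$, let $u_{t,i}$ be the length of the $i$th side of $U_t$. Let $\chi_{t,i}$ indicate that every $i$-node above $t$ is kept or raises the child leading to $t$. Let $v_{t,i}$ be $\chi_{t,i}$ times the length of the interval defined by the kept $i$-nodes above $t$. The pairs $(\chi_{t,i},v_{t,i})$, $1\le i\le d$, are independent, and each is distributed as in the one-dimensional construction. The node survives exactly when $\prod_i\chi_{t,i}=1$, and for a leaf $\mathrm{vol}(B_t)=\prod_iv_{t,i}$. Step 2 now gives (i).

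For (ii), put $w_t=\prod_i(1+m_iu_{t,i})\,\mathrm E\chi_{t,i}$. In passing from an $i$-node to its children only the $i$th factor changes, so (8) remains valid. Since $w_t\ge\mathbb P\{t\text{ survives}\}$, (ii) follows.

For (iii), put $h_t=\mathrm E[v_{t,i}\,\omega((v_{t,i}-u_{t,i})_+)]$. For $y\in[0,1]^{d-1}$ let $\ell_y$ be the line parallel to the $i$th axis whose other coordinates are $y$. By independence and Step 2, the left side of (iii) equals

$$\sum_{t\text{ leaf}}h_t\prod_{j\ne i}u_{t,j}=\int_{[0,1]^{d-1}}\ \sum_{t\text{ leaf}:\ U_t\cap\ell_y\ne\emptyset}h_t\ dy.$$

The leaves in the inner sum are those of a proper one-dimensional tree, obtained by following $y$ at each node that is not an $i$-node. Each of them has the same nested intervals in that tree as it has in coordinate $i$ of $T$. By Step 4 the inner sum is at most $14\bar\omega(m_i)$. ∎

### 5.2 Proof of Theorem 1

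For $f\in L^1(Q)$ put $J_f(S)=-\int_QSf$.

**Lemma 3** *Let $f$ be any integrable function satisfying (3), and let $m_1,\dots,m_d>0$. Put $M=\prod_i(1+m_i)$ and $D=14\sum_i\bar\omega_i(m_i)$. Every axis-parallel tree $T$ has a minor $S$ with $\|S\|\le2M$ and $J_f(S)\le\min_{S'\sqsubseteq T}J_f(S')+2D$.*

**Proof:** Let $T_0$ be any proper tree. Draw $A$ as in Lemma 2, and let $S=T_0\langle A\rangle$ with the labels of $T_0$. For $t\in A$, the coordinatewise increasing affine map of $U_t$ onto $B_t$ (boundaries aside) changes the $i$th coordinate by at most $e_i(t)$. If $\bar f_t$ is the average of $f$ over $U_t$, then (3) gives

$$\Big|\int_{B_t}f-\mathrm{vol}(B_t)\,\bar f_t\Big|\le\mathrm{vol}(B_t)\sum_i\omega_i(e_i(t)).$$

By part (i) of Lemma 2, $\mathrm E\,\mathrm{vol}(B_t)\bar f_t=\int_{U_t}f$. Summing over the leaves labeled one and using part (iii), we obtain

$$\mathrm E\,J_f(S)\le J_f(T_0)+D. \tag{12}$$

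Now let $T_0$ minimize $J_f$ among the minors of $T$. We may take $T_0$ to be proper. Indeed, if only its leaves of positive volume are retained, Proposition 1 shows that the rule changes on a null subset of $Q$.

Every realization of $S$ is a minor of $T$, and so $J_f(S)-J_f(T_0)\ge0$. If $D>0$, then

$$\frac{J_f(S)-J_f(T_0)}{D}+\frac{\|S\|}{M}$$

is a sum of two nonnegative terms, and has expectation at most 2. For some realization both terms are at most 2. If $D=0$, then $J_f(S)=J_f(T_0)$ almost surely and part (ii) of Lemma 2 suffices. ∎

**Proof of Theorem 1:** Under (M), equation (1) reads $R(S)=\mathbb P\{Y=1\}+J_f(S)$. Part (B) is then Lemma 3.

For part (A), let $F_i$ be the distribution function of the $i$th coordinate of $X$. For $0<v<1$ let $F_i^{-1}(v)=\inf\{x:F_i(x)\ge v\}$. The map $q(v)=(F_1^{-1}(v_1),\dots,F_d^{-1}(v_d))$ carries Lebesgue measure on $(0,1)^d$ to the product of the marginals of $\mu$. Let $p$ be the density of $\mu$ with respect to that product, and put $f=((2\eta-1)p)\circ q\in L^1(Q)$.

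Given an axis-parallel tree $S$, form $S^q$ by replacing each test $x_i\le c$ with $v_i\le F_i(c)$. As $F_i^{-1}(v_i)\le c$ exactly when $v_i\le F_i(c)$, we have $S\circ q=S^q$ on $(0,1)^d$. Hence $R(S)=\mathbb P\{Y=1\}+J_f(S^q)$. Moreover the minors of $T^q$ are precisely the trees $S^q$ with $S\sqsubseteq T$.

Choose a Lipschitz function $f'$ with $\int_Q|f-f'|\le\epsilon/3$. Then $J_f$ and $J_{f'}$ differ by at most $\epsilon/3$ on every tree. The function $f'$ satisfies (3) with $\omega_i(r)=\Lambda\min(r,1)$ for some $\Lambda$, and $\bar\omega_i(m)\to0$ as $m\to\infty$. Take $m_1=\dots=m_d=m$ so large that $2D\le\epsilon/3$.

Lemma 3, applied to $f'$ and $T^q$, yields $S\sqsubseteq T$ with $R(S)\le R^\circ(T)+\epsilon$ and $|S|\le4(1+m)^d$. The choice of $m$ did not depend on $T$. ∎

### 5.3 Proof of Theorem 2

The argument is that of complexity regularization, as in Lugosi and Zeger [8] and Nobel [10]. Let $\mathcal G_k$ be the family of all oblique classification trees with $k$ nodes. Lemma 2 of [10], which derives from [9], states that for $k\ge1$, $n\ge4$ and $z>0$,

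$$\mathbb P\Big\{\sup_{S\in\mathcal G_k}|\hat R_n(S)-R(S)|>z\Big\}\le2^kn^{kd}e^{-nz^2/32}. \tag{13}$$

Define
$$Z_n=\sup_{k\ge1}\ \sup_{S\in\mathcal G_k}\big(|\hat R_n(S)-R(S)|-\Delta(k,n)\big)_+.$$

**Lemma 4** *With probability one $Z_n\to0$, and $2\,\mathrm EZ_n\le17/\sqrt n$ for $n\ge4$. If $\hat S$ minimizes $\hat R_n(S)+\Delta(|S|,n)$ over a finite, possibly random family of trees, then for each $S$ in that family*

$$R(\hat S)\le R(S)+2\Delta(|S|,n)+2Z_n. \tag{14}$$

**Proof:** Apply (13) at $\Delta(k,n)+z$, and use $(\Delta+z)^2\ge\Delta^2+z^2$. Summing over $k$ gives
$$\mathbb P\{Z_n>z\}\le\sum_{k\ge1}k^{-2}e^{-nz^2/32}=\frac{\pi^2}{6}e^{-nz^2/32}.$$
The Borel–Cantelli lemma shows that $Z_n\to0$, and integration gives $\mathrm EZ_n\le(\pi^2/6)\sqrt{8\pi/n}\le8.5/\sqrt n$. Finally,
$$R(\hat S)\le\hat R_n(\hat S)+\Delta(|\hat S|,n)+Z_n\le\hat R_n(S)+\Delta(|S|,n)+Z_n,$$
and $\hat R_n(S)\le R(S)+\Delta(|S|,n)+Z_n$. ∎

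**Proof of Theorem 2:** For each realization of $T_n$, apply (14) to the minor supplied by Theorem 1. Under (AC) this gives
$$0\le R(\hat T_n)-R^\circ(T_n)\le\epsilon+2\Delta(K,n)+2Z_n,$$
where $K$ is nonrandom and does not depend on $n$. Part (A) follows on letting $n\to\infty$ and then $\epsilon\to0$. For part (B), use Theorem 1(B) and the monotonicity of $\Delta(\cdot,n)$, and take expectations. ∎

**Remark:** Under (M), the comparison with $T_n^*$ does not require solving (2). Discard the leaves of $T_n$ that have zero volume in $Q$. For each vector $(m_1,\dots,m_d)$ in a fixed finite list, draw one minor as in Lemma 2. The recursions of Steps 1 and 2 do this in one pass, with $O(d|T_n|)$ arithmetic operations. Label each minor by majority vote, and let $\hat S$ be the one with least penalized empirical risk.

Then $\hat S$ also minimizes the penalized empirical risk over all relabelings of these minors. The optimally labeled version of $T_n$ has risk $R(T_n^*)$. Applying (12) to it, and using (14) and the concavity of $\Delta(\cdot,n)$, one finds that for every vector in the list

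$$\mathrm E\,R(\hat S)\le\mathrm E\,R(T_n^*)+14\sum_i\bar\omega_i(m_i)+2\Delta\Big(2\prod_i(1+m_i),\,n\Big)+\frac{17}{\sqrt n}.$$

### 5.4 Proof of Proposition 2

We use the shifted grid device of Hochbaum and Maass [6]. Fix a realization for which (4) holds, a cube $V=V_j$, and a number $\epsilon>0$ smaller than the side of $V$. Let $n$ be so large that $\delta=\delta_n(V)<\epsilon$. For $\xi\in[0,\epsilon)^d$ define the walls

$$\mathcal W_\xi=\{x\in V:\ x_i\in\xi_i+\epsilon\mathbb Z\text{ for some }i\},$$

and let $A_\xi$ be the nonempty set of leaves of $T_n$ whose cells meet $\mathcal W_\xi$. If $\xi$ is uniformly distributed, each leaf belongs to $A_\xi$ with probability at most $d\delta/\epsilon$. We may therefore fix $\xi$ such that $S_n=T_n\langle A_\xi\rangle$ has at most $d\delta\|T_n\|/\epsilon$ leaves. By (4), $|S_n|=o(n/\log n)$, and so $\Delta(|S_n|,n)\to0$.

Let $B_t$ be the cell of $t\in A_\xi$ in $S_n$. Each point of $\mathcal W_\xi$ lies in $U_l\subseteq B_l$ for some $l\in A_\xi$, and the cells $B_l$ are disjoint. Hence

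$$B_t\cap\mathcal W_\xi\subseteq U_t\cap V. \tag{15}$$

Suppose that the convex set $B_t\cap V$ contained two points whose $i$th coordinates differ by more than $2\epsilon$. The segment between them would meet two distinct parallel walls, at points at least $\epsilon$ apart. By (15) both points would lie in $U_t\cap V$, whose diameter is at most $\delta<\epsilon$. This is impossible, so $\mathrm{diam}(B_t\cap V)\le2\epsilon$ for every leaf of $S_n$.

Relabel $S_n$ as in Lemma 1 and apply (14). For any function $\eta'$ with Lipschitz constant $\Lambda$, with probability one,

$$\limsup_{n\to\infty}R(\hat T_n)-R^*\le2\int|\eta-\eta'|\,d\mu+4\Lambda\epsilon+\mu(V_j^c).$$

Let $\epsilon\to0$, then let $j\to\infty$, and finally let $\eta'\to\eta$ in $L^1(\mu)$. ∎
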